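\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\cC{\mathcal{C}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\cS{\mathcal{S}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\ud{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[A sharp condition for monotone stopping boundaries]{A necessary and sufficient condition for monotone stopping boundaries in time-inhomogeneous problems with monotone running rewards}
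\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite-horizon optimal stopping problems whose running reward is non-decreasing in space and non-increasing in time. The underlying process is a non-explosive one-dimensional diffusion with a $C^1$ drift and a smooth, positive, time-independent diffusion coefficient. Milazzo proved that all these problems have a monotone stopping boundary if the drift is non-increasing in time. We determine how far this hypothesis can be weakened: all the boundaries are monotone if and only if the mean time needed to leave any space-time quadrant is non-increasing in the starting time. For Brownian motion with drift $\mu(t)\geq0$ and horizon $T$, this holds at every noise level if and only if $(T-t)\mu(t)$ is non-increasing. For an unknown drift with a two-point prior not covered by Milazzo's theorem, it holds precisely up to a critical horizon, which solves an explicit equation. For the Vasicek model with a time-dependent mean, Milazzo's hypothesis is necessary.
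\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the optimal stopping problems
\begin{equation}\label{eq:w}
w(t,x):=\sup_{t\leq\tau\leq T}\bE_{t,x}\bigg[\int_t^\tau h(s,X_s)\ud s\bigg],
\end{equation}
where the running reward $h$ is non-decreasing in space and non-increasing in time. The process $X$ is a one-dimensional diffusion with a $C^1$ time-dependent drift and a smooth, positive, time-independent diffusion coefficient (see Assumption \ref{ass:X}). It is optimal to stop when $X$ falls to a boundary $b(t)$, and we identify the diffusions for which $b$ is non-decreasing for every such reward. Writing $\tau_a$ for the time at which $X$ first falls to the level $a$, the necessary and sufficient condition is that
\begin{equation}\label{eq:crit}
t\mapsto\bE_{t,x}[\tau_a\wedge u-t]\quad\text{is non-increasing on $[0,u)$, for all $a<x$ and $u\leq T$.}
\end{equation}
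It is even enough to check \eqref{eq:crit} to first order as $x\downarrow a$ (see Theorem \ref{thm:main}). Whenever the condition fails, we construct a bounded smooth reward whose boundary is not non-decreasing.

Monotonicity is a common first step towards continuity of a stopping boundary \cite{DeA15} and differentiability of the value function \cite{DP20}. For time-homogeneous diffusions it is studied by Jacka and Lynn \cite[Proposition 4.4]{JL92} and in \cite{DeA22}. The closest work to ours is that of Milazzo \cite{Mil}, who proves in Theorem 5.4 that the boundary of \eqref{eq:w} is non-decreasing if the drift is non-increasing in time. In Remark 4.4, which concerns terminal rewards, he observes that an increasing drift competes with the shrinking horizon. He suggests that quantitative information on the drift is then needed, and that it might not suffice. Our results settle this question for the rewards of his Theorem 5.4. Sufficient conditions in other non-stationary settings appear in \cite{CD24}, \cite{CGGK}, \cite{DM20} and \cite{EV15}. We know of no earlier necessary and sufficient condition for the class \eqref{eq:w}, and of no earlier result for the whole class that lets the drift increase.

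The proof in \cite{Mil} orders the paths of two processes started at different times. When the drift increases this order is reversed, so a different argument is required. We first derive two comparison principles from the formula of Karlin and McGregor \cite{KM59}. We use them to pass from the quadrants in \eqref{eq:crit} to the region above an arbitrary non-decreasing curve. We then write $w$ as an integral of mean exit times from the level sets of the Gittins index. This representation is classical (see \cite{Wh80} and \cite{BEK04}), but it involves the very sets whose monotonicity is in question. We break the circle by a local argument, modelled on the proof of directional monotonicity for the obstacle problem in \cite{Ca98}.

The criterion is explicit enough to give sharp thresholds. For unit diffusion coefficient and a bounded drift $\mu$ with $\partial_x\mu$ bounded above, we find a positive rate at which $\mu$ may increase. This rate is of order $T^{-3/2}$ for short horizons, and the constant in our bound is optimal (see Theorem \ref{thm:rate} and Corollary \ref{cor:sharp}). We then revisit three models from \cite[Section 7]{Mil}. For an unknown drift with values $l<r$, Milazzo requires $r\geq-l$. We show that, when $r<-l$, all the boundaries are non-decreasing exactly up to a critical horizon (see Theorem \ref{thm:two}). For Brownian motion with drift $\mu(t)\geq0$, they are non-decreasing at every noise level if and only if $(T-t)\mu(t)$ is non-increasing (see Theorem \ref{thm:BM}). In the Vasicek model, by contrast, no increase of the long-term mean is allowed (see Proposition \ref{prop:OU}).

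The paper proceeds as follows. Section \ref{sec:setting} fixes the setting and collects standard facts. Section \ref{sec:comp} contains the comparison principles, and Section \ref{sec:main} the characterisation. The admissible rate of increase is obtained in Section \ref{sec:rate}. Section \ref{sec:info} treats incomplete information, and Section \ref{sec:ex} the remaining examples.

\section{Stopping problem and background results}\label{sec:setting}

Fix $T\in(0,\infty)$, an open interval $\cS$, and a Brownian motion $W$ on a filtered probability space satisfying the usual conditions. We write $\bP_{t,x}$ and $\bE_{t,x}$ when $X$ solves
\[
X_s=x+\int_t^s\mu(v,X_v)\ud v+\int_t^s\sigma(X_v)\ud W_v,\qquad s\in[t,T].
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass:X}
We have $\mu\in C^1([0,T]\times\cS)$, $\sigma\in C^2(\cS)$ and $\sigma>0$. The function $1/\sigma$ is not integrable at either end of $\cS$, and $X$ does not leave $\cS$, whatever its starting point.
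\end{assumption}

The increasing change of variable $x\mapsto\int^x\ud y/\sigma(y)$ preserves all the monotonicity properties considered below, and the new drift is again $C^1$. Hence, unless stated otherwise, \emph{we take $\cS=\bR$ and $\sigma=1$}. We set $\cL:=\partial_t+\mu\partial_x+\frac12\partial_{xx}$ and
\[
\tau_a:=\inf\{s\in[t,T]:X_s\leq a\},\qquad\inf\emptyset:=\infty.
\]
Notice that $\tau_a$ is a calendar time, not an elapsed time. Solutions driven by the same Brownian motion are ordered if their initial points and drifts are. Up to the exit from a bounded interval, the law of $X$ is equivalent to Wiener measure. In particular, $\bP_{t,x}(\tau_a=s)=0$ for $x>a$ and $s\leq T$.

Let $\cH$ be the class of bounded continuous functions $h:[0,T]\times\bR\to\bR$ that are non-increasing in $t$ and non-decreasing in $x$. Unbounded rewards are covered in Remark \ref{rem:unb}. For $h\in\cH$ and $w$ as in \eqref{eq:w}, let
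\[
\cC:=\{(t,x):w(t,x)>0\},\qquad b(t):=\sup\{x:w(t,x)=0\}\in[-\infty,\infty],\quad t<T.
\]

\begin{proposition}\label{prop:standard}
The function $w$ is continuous, and it is non-decreasing in $x$. The process $w(s,X_s)+\int_t^sh(v,X_v)\ud v$ is a supermartingale, and a martingale up to the exit from $\cC$. The same holds if the supremum in \eqref{eq:w} is restricted to $\tau\leq\tau_a$, for a fixed $a$.
\end{proposition}

\begin{proof}
The path of $X$ and the time $\tau_a\wedge T$ are continuous in probability with respect to $(t,x)$, and non-decreasing in $x$. This gives the first claim. For the rest see \cite[Theorem 2.4 and Corollary 2.9]{PS06}.
\end{proof}

A \emph{quadrant} is a set $Q(a,u):=[0,u)\times(a,\infty)$ with $a\in\bR$ and $u\in(0,T]$. An \emph{upper set} is a union of quadrants. Equivalently, it is a relatively open subset of $[0,T)\times\bR$ that is stable under decreasing $t$ and increasing $x$. A \emph{staircase with $n$ steps} is an upper set
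\begin{equation}\label{eq:stair}
C=\bigcup_{i=1}^nQ(a_i,u_i),\qquad a_1<\dots<a_n,\quad u_1<\dots<u_n,
\end{equation}
and its \emph{floor} is $[0,u_1)\times\{a_1\}$. For an upper set $U$ we define
\[
\tau_U:=\inf\{s\geq t:(s,X_s)\notin U\},\qquad m^U(t,x):=\bE_{t,x}[\tau_U-t],
\]
with $m^U(\infty,\cdot):=0$. Thus $m^U$ vanishes outside $U$ and is non-decreasing in $x$.

\begin{proposition}\label{prop:m}
Let $C$ be the staircase \eqref{eq:stair}.
\begin{enumerate}[(i)]
\item The function $m^C$ is of class $C^{1,2}$ on $[0,u_1)\times[a_1,\infty)$, where $\cL m^C=-1$.
\item We have $m^C(t,x)\leq K(x-a_1)^+$, where $K$ depends only on $T$ and on a bound for $|\mu|$ on $[0,T]\times[a_1,a_1+1]$.
\item For $x\geq y$ we have $m^C(t,x)-m^{C\cap Q(y,T)}(t,x)=\bE_{t,x}[m^C(\tau_y,y)]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) is classical regularity in the interior and at a flat lateral boundary (see \cite[Chapters IV and V]{Lie96}). For (ii), let $\psi(x):=A(1-\e^{-k(x-a_1)})$. Taking first $k$ and then $A$ large, we have $\cL\psi\leq-1$ on $[a_1,a_1+1]$ and $\psi(a_1+1)\geq T$. Hence $m^C\leq\psi$ for $x\geq a_1$, by It\^o's formula. Item (iii) is the strong Markov property at $\tau_y$, because $(\tau_y,y)\in C$ implies that the earlier part of the path lies in $C$.
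\end{proof}

We can therefore define the bounded, continuous, non-negative function
\[
Z^C(t):=\partial_xm^C(t,a_1+),\qquad t\in[0,u_1).
\]
For a quadrant we write
\begin{equation}\label{eq:Z}
Z(t;a,u):=Z^{Q(a,u)}(t)=\lim_{\eps\downarrow0}\frac1\eps\,\bE_{t,a+\eps}[\tau_a\wedge u-t].
\end{equation}

\section{Two comparison principles}\label{sec:comp}

In this section we fix a level $a$ and compare expectations for the process killed at $a$. For $t<s\leq T$ and a bounded Borel function $f$ on $(a,\infty)$, let
\[
P_{t,s}f(x):=\bE_{t,x}\big[f(X_s)\ind_{\{\tau_a>s\}}\big],\qquad x\geq a.
\]
If a staircase $C$ has floor $[0,\theta)\times\{a\}$, the Markov property gives
\begin{equation}\label{eq:markov}
m^C(t,\cdot)=m^{Q(a,s)}(t,\cdot)+P_{t,s}\big[m^C(s,\cdot)\big],\qquad t<s\leq\theta.
\end{equation}

Let $X^1,\dots,X^n$ be independent copies of $X$, absorbed at $a$ and started at time $t$ from $a\leq x_1<\dots<x_n$. Let $E$ be the event that no two of them meet during $[t,s]$. The Karlin--McGregor formula \cite{KM59} states that, for bounded Borel functions $f_1,\dots,f_n$ on $[a,\infty)$,
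\begin{equation}\label{eq:KM}
\det\big(\bE[f_j(X^i_s)]\big)_{i,j}=\bE\Big[\ind_E\det\big(f_j(X^i_s)\big)_{i,j}\Big].
\end{equation}
Time-homogeneity plays no role here. Indeed, \eqref{eq:KM} holds without $\ind_E$ by independence, and exchanging two paths after the first meeting shows that $E^c$ contributes zero. On $E$ we have $X^1_s<\dots<X^n_s$.

\begin{lemma}\label{lem:ratio}
Let $0\leq f\leq g$ be bounded Borel functions on $(a,\infty)$, with $g>0$ and $f/g$ non-decreasing. Then the limit
\[
c(t):=\lim_{x\downarrow a}\frac{P_{t,s}f(x)}{P_{t,s}g(x)}\in[0,1]
\]
exists and is non-increasing in $t\in[0,s)$.
\end{lemma}

\begin{proof}
Set $f(a)=g(a)=0$ and apply \eqref{eq:KM} to $(f_1,f_2)=(g,f)$. The determinant on the right is non-negative on $E$, so $P_{t,s}f/P_{t,s}g$ is non-decreasing and $c(t)$ is its infimum. If $t_1<t_2$, we apply $P_{t_1,t_2}$ to the inequality $P_{t_2,s}f\geq c(t_2)P_{t_2,s}g$ and obtain $c(t_1)\geq c(t_2)$.
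\end{proof}

The second principle rests on the preservation of convexity by one-dimensional martingale diffusions (compare the three-path coupling in \cite{Hob98}).

\begin{lemma}\label{lem:surv}
Let $t_1<t_2<s$ and $x>a$. If $\bP_{t_1,x}(\tau_a>s)\geq\bP_{t_2,x}(\tau_a>s)$, then
\[
P_{t_1,s}f(x)\geq P_{t_2,s}f(x)
\]
for every bounded, non-negative, non-decreasing $f$.
\end{lemma}

\begin{proof}
Let $S:=P_{t_2,s}1$ and $V:=P_{t_2,s}f$. Take $f_1:=1$, $f_2:=\ind_{(a,\infty)}$ and $f_3:=f\ind_{(a,\infty)}$. By \eqref{eq:KM} with $n=2$, we have $S(x_2)-S(x_1)=\bP(E,\,X^1_s=a)>0$. Thus $S$ is strictly increasing.

For $a\leq y_1<y_2<y_3$, the determinant of $(f_j(y_i))$ is zero if $y_1>a$, and is $f(y_3)-f(y_2)\geq0$ if $y_1=a$. Hence \eqref{eq:KM} with $n=3$ gives
\[
\frac{V(x)-V(x_1)}{S(x)-S(x_1)}\leq\frac{V(x_3)-V(x)}{S(x_3)-S(x)},\qquad a\leq x_1<x<x_3.
\]
Let $k$ be the supremum of the left-hand side over $x_1$. It is finite, and the choice $x_1=a$ shows that $k\geq0$. Moreover,
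\[
V(y)-V(x)\geq k\big(S(y)-S(x)\big),\qquad y\geq a.
\]
Put $y=X_{t_2\wedge\tau_a}$ and take expectations under $\bP_{t_1,x}$. We obtain
\[
P_{t_1,s}f(x)-P_{t_2,s}f(x)\geq k\big(\bP_{t_1,x}(\tau_a>s)-\bP_{t_2,x}(\tau_a>s)\big)\geq0.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

We now state the characterisation and prove it by means of three propositions.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:X} hold. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $h\in\cH$, the boundary $t\mapsto b(t)$ is non-decreasing on $[0,T)$.
\item For every $h\in\cH$ and every $x$, the map $t\mapsto w(t,x)$ is non-increasing.
\item For all $a<x$ and $u\in(0,T]$, the map $t\mapsto\bE_{t,x}[\tau_a\wedge u-t]$ is non-increasing on $[0,u)$.
\item For all $a$ and $u\in(0,T]$, the map $t\mapsto Z(t;a,u)$ in \eqref{eq:Z} is non-increasing on $[0,u)$.
\end{enumerate}
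If (iv) fails, then (i) fails for some $h\in\cH$ of class $C^\infty$. If (iv) fails with $u=T$, this reward can be chosen independent of time.
\end{theorem}

We say that $X$ has \emph{property (M)} when these conditions hold. The first proposition is the central one: it shows that quadrants control all upper sets.

\begin{proposition}\label{prop:upper}
If condition (iv) of Theorem \ref{thm:main} holds, then $t\mapsto m^U(t,x)$ is non-increasing for every upper set $U$ and every $x$.
\end{proposition}

\begin{proof}
Consider the following statements about all staircases $C$ with at most $n$ steps:
\[
(A_n):\ Z^C\text{ is non-increasing};\qquad(B_n):\ m^C\text{ is non-increasing in time}.
\]
Our hypothesis is $(A_1)$. We prove both statements for all $n$ by induction and then pass to the limit.

\textit{Step 1: $(A_n)$ implies $(B_n)$.} Let $C$ be as in \eqref{eq:stair}, with at most $n$ steps, and fix $t_1<t_2<T$ and $x>a_1$. We raise the floor of $C$ towards $x$, always choosing the least favourable deadline. For $y\in[a_1,x]$ and $u\in[t_2,T]$, the set $C_{y,u}:=C\cap Q(y,u)$ is a staircase with at most $n$ steps. Define
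\[
\Delta(y,u):=m^{C_{y,u}}(t_2,x)-m^{C_{y,u}}(t_1,x),\qquad\Theta(y):=\max_{u\in[t_2,T]}\Delta(y,u).
\]
The function $\Delta$ is Lipschitz in $u$, and it is Lipschitz in $y$ by Proposition \ref{prop:m}(ii) and (iii). Hence $\Theta$ is continuous. Since $\Theta(x)=0$ and we want $\Delta(a_1,T)\leq0$, it suffices to prove that
\begin{equation}\label{eq:dini}
\liminf_{\eps\downarrow0}\frac{\Theta(y+\eps)-\Theta(y)}{\eps}\geq0,\qquad y\in[a_1,x).
\end{equation}

Fix such a $y$. Let $u$ be the \emph{smallest} maximiser of $\Delta(y,\cdot)$, and let $[0,\theta)\times\{y\}$ be the floor of $C_{y,u}$, so that $\theta\leq u$. We claim that
\begin{equation}\label{eq:order}
\bP_{t_1,x}(\tau_y\leq s)\geq\bP_{t_2,x}(\tau_y\leq s),\qquad s<\theta.
\end{equation}
This is clear for $s\leq t_2$. Suppose that it fails for some $s\in(t_2,\theta)$. Then Lemma \ref{lem:surv} applies at the level $y$ with $f:=m^{C_{y,u}}(s,\cdot)$. Since $C_{y,s}=Q(y,s)$, identity \eqref{eq:markov} yields
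\[
\Delta(y,u)-\Delta(y,s)=P_{t_2,s}f(x)-P_{t_1,s}f(x)\leq0.
\]
Thus $s<u$ is also a maximiser. This contradiction proves \eqref{eq:order}.

Let $\zeta:=Z^{C_{y,u}}$ on $[0,\theta)$ and $\zeta:=0$ on $[\theta,\infty]$. By Proposition \ref{prop:m}(iii), for $i=1,2$ and $\eps\downarrow0$,
\[
\frac{m^{C_{y,u}}(t_i,x)-m^{C_{y+\eps,u}}(t_i,x)}{\eps}
=\bE_{t_i,x}\bigg[\frac{m^{C_{y,u}}(\tau_{y+\eps},y+\eps)}{\eps}\bigg]\longrightarrow\bE_{t_i,x}[\zeta(\tau_y)].
\]
To justify the limit, notice that $\tau_{y+\eps}\uparrow\tau_y$ and $\tau_y\neq\theta$ almost surely. On $\{\tau_y<\theta\}$ the integrand converges by Proposition \ref{prop:m}(i), and on $\{\tau_y>\theta\}$ it is eventually zero. It is bounded by Proposition \ref{prop:m}(ii).

Since $\Theta(y+\eps)-\Theta(y)\geq\Delta(y+\eps,u)-\Delta(y,u)$, the left-hand side of \eqref{eq:dini} is at least
\[
\bE_{t_1,x}[\zeta(\tau_y)]-\bE_{t_2,x}[\zeta(\tau_y)].
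\]
The function $\zeta$ is non-negative, vanishes from $\theta$ onwards, and is non-increasing by $(A_n)$. Hence this difference is non-negative by \eqref{eq:order}, and \eqref{eq:dini} follows.

\textit{Step 2: $(A_n)$ and $(B_n)$ imply $(A_{n+1})$.} Let $C$ have $n+1$ steps. Set
\[
Q:=Q(a_1,u_1),\qquad C':=C\cup Q(a_1,u_2).
\]
Then $Q\subset C\subset C'$, and $C'$ has $n$ steps. Let $f:=m^C(u_1,\cdot)$ and $g:=m^{C'}(u_1,\cdot)$. On $(a_1,\infty)$ we have $0\leq f\leq g$, and $g$ is positive and non-decreasing. Moreover, $f=0$ on $(a_1,a_2]$.

From time $u_1$ onwards, $C$ coincides with $C'\cap Q(a_2,T)$. Hence, by Proposition \ref{prop:m}(iii),
\[
g(y)-f(y)=\bE_{u_1,y}\big[m^{C'}(\tau_{a_2},a_2)\big],\qquad y\geq a_2.
\]
The time $\tau_{a_2}$ is pathwise non-decreasing in $y$, and $m^{C'}(\cdot,a_2)$ is non-increasing by $(B_n)$. So $g-f$ is non-increasing on $[a_2,\infty)$. It follows that $f/g=1-(g-f)/g$ is non-decreasing on $(a_1,\infty)$.

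Apply \eqref{eq:markov} to $C$ and $C'$, and then Lemma \ref{lem:ratio}, with $a=a_1$ and $s=u_1$. We obtain
\[
Z^C(t)=(1-c(t))Z^Q(t)+c(t)Z^{C'}(t),\qquad t<u_1,
\]
where $c$ is non-increasing with values in $[0,1]$. Now $Z^{C'}\geq Z^Q$, and both functions are non-increasing by $(A_n)$. Thus, for $t_1<t_2<u_1$,
\[
Z^C(t_1)\geq(1-c(t_2))Z^Q(t_1)+c(t_2)Z^{C'}(t_1)\geq Z^C(t_2).
\]

\textit{Step 3.} A non-empty upper set $U$ is a countable union of quadrants, hence an increasing union of staircases $C_k$. A compact piece of path contained in $U$ is contained in some $C_k$. Therefore $\tau_{C_k}\uparrow\tau_U$ and $m^{C_k}\uparrow m^U$, which concludes the proof.
\end{proof}

Next we pass from mean exit times to value functions.

\begin{proposition}\label{prop:value}
If $m^U$ is non-increasing in time for every upper set $U$, then $w$ is non-increasing in time for every $h\in\cH$.
\end{proposition}

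\begin{proof}
Fix $R>0$, let $h_R(t,x):=h(t,x\wedge R)$ and, for $\lambda\in\bR$, define
\[
w_\lambda(t,x):=\sup_{t\leq\tau\leq T\wedge\tau_{-R}}\bE_{t,x}\bigg[\int_t^\tau\big(h_R(s,X_s)-\lambda\big)\ud s\bigg],\qquad\cC_\lambda:=\{w_\lambda>0\}.
\]
Since $w_0\to w$ pointwise as $R\to\infty$, it is enough to treat $w_0$.

\textit{Step 1.} The map $\lambda\mapsto w_\lambda(t,x)$ is convex, non-increasing and $T$-Lipschitz, and it vanishes for large $\lambda$. Let $m_\lambda(t,x)$ be the mean time needed to leave $\cC_\lambda$ from $(t,x)$. The exit time is optimal, so $-m_\lambda(t,x)$ is a subgradient at $\lambda$. Hence
\begin{equation}\label{eq:rep}
w_\lambda(t,x)=\int_\lambda^\infty m_p(t,x)\ud p.
\end{equation}
For $t<T$ and $x>-R$, let $\gamma(t,x):=\min\{\lambda:w_\lambda(t,x)=0\}$ be the Gittins index. Then $\cC_\lambda=\{\gamma>\lambda\}$ and
\begin{equation}\label{eq:gamma}
h_R(t,x)\leq\gamma(t,x)\leq h(t,R).
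\end{equation}
We measure the failure of monotonicity by
\[
d:=\sup\{\gamma(t_2,x)-\gamma(t_1,x):t_1\leq t_2<T,\ x>-R\}\in[0,\infty).
\]
The set $U_p:=\{(t,x):(s,x)\in\cC_p\text{ for some }s\geq t\}$ is an upper set, and $\cC_p\subseteq U_p\subseteq\cC_{p-d}$. Thus, for $s_1\leq s_2$,
\[
m_p(s_2,y)\leq m^{U_p}(s_2,y)\leq m^{U_p}(s_1,y)\leq m_{p-d}(s_1,y).
\]
By \eqref{eq:rep} we deduce that
\begin{equation}\label{eq:shift}
w_{\lambda+d}(s_2,y)\leq w_\lambda(s_1,y),\qquad s_1\leq s_2,\quad y,\lambda\in\bR.
\end{equation}
It remains to show that $d=0$.

\textit{Step 2.} Suppose that $d>0$, and let $\eps\in(0,d)$ and $\eta\in(0,1)$. Below, $K$ denotes constants that depend only on $R$, $T$, $\sup|h|$ and $\mu$. Choose $t_1<t_2$ and $x$ with $\gamma(t_2,x)-\gamma(t_1,x)>d-\eps$. By \eqref{eq:gamma} we must have $|x|<R$. With $\lambda:=\gamma(t_1,x)$ and $\lambda':=\lambda+d-\eps$, we have
\[
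w_\lambda(t_1,x)=0<w_{\lambda'}(t_2,x).
\]

Let $Y$ be the coordinate process on $C([0,T-t_2])$, and let $\bP^i$ be the law of $X_{t_i+\cdot}$ under $\bP_{t_i,x}$. Define
\[
\tau:=\inf\{s:(t_2+s,Y_s)\notin\cC_{\lambda'}\},\qquad\rho:=\tau\wedge\eta\wedge\inf\{s:|Y_s-x|\geq\eta\}.
\]
Then $\rho>0$. By Markov's inequality and It\^o's formula,
\begin{equation}\label{eq:exit}
\bP^2(\rho<\tau)\leq\eta^{-1}\bE^2[\rho]+\eta^{-2}\bE^2[(Y_\rho-x)^2]\leq K\eta^{-2}\bE^2[\rho].
\end{equation}
Put $\mu_i(s,y):=\mu(t_i+s,y)$ and $F_i(s,y):=\int_x^y\mu_i(s,y')\ud y'$. Up to time $\rho$, the logarithm of the density of $\bP^i$ with respect to Wiener measure is
\[
F_i(\rho,Y_\rho)-\int_0^\rho\big(\partial_sF_i+\tfrac12\partial_y\mu_i+\tfrac12\mu_i^2\big)(s,Y_s)\ud s.
\]
This is at most $K\eta$ in absolute value. Hence, up to time $\rho$, both $\ud\bP^1/\ud\bP^2$ and $\ud\bP^2/\ud\bP^1$ are within $K\eta$ of $1$.

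Now set
\[
I:=\int_0^\rho\big(h_R(t_1+s,Y_s)-\lambda\big)\ud s,\qquad J:=w_\lambda(t_1+\rho,Y_\rho)\geq0.
\]
The supermartingale property gives $\bE^1[I+J]\leq w_\lambda(t_1,x)=0$. Since $|I|\leq K\rho$, it follows that $\bE^1[J]\leq K\bE^1[\rho]$. Therefore
\begin{equation}\label{eq:IJ}
\bE^2[I+J]\leq\bE^1[I+J]+K\eta\,\bE^1[|I|+J]\leq K\eta\,\bE^2[\rho].
\end{equation}
By \eqref{eq:shift} and the Lipschitz property in $\lambda$, we have $w_{\lambda'}(t_2+\rho,Y_\rho)\leq J+\eps T$, and the left-hand side vanishes on $\{\rho=\tau\}$. The martingale property and the monotonicity of $h_R$ in time now give
\begin{align*}
0<w_{\lambda'}(t_2,x)&=\bE^2\bigg[\int_0^\rho\big(h_R(t_2+s,Y_s)-\lambda'\big)\ud s+w_{\lambda'}(t_2+\rho,Y_\rho)\bigg]\\
&\leq\bE^2[I+J]-(d-\eps)\bE^2[\rho]+\eps T\,\bP^2(\rho<\tau).
\end{align*}
By \eqref{eq:exit} and \eqref{eq:IJ}, we conclude that $d-\eps<K\eta+K\eps\eta^{-2}$. Letting first $\eps\to0$ and then $\eta\to0$ contradicts $d>0$.
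\end{proof}

Finally, we construct the counterexamples. The idea is to reward time spent in a quadrant and to impose a large penalty $N$ outside it. The boundary then lies close to $a-Z(t;a,u)/(2N)$.

\begin{proposition}\label{prop:counter}
Assume that $Z(t_1;a,u)<Z(t_2;a,u)$ for some $t_1<t_2<u$. Then $b(t_1)>b(t_2)$ for some $h\in\cH$ of class $C^\infty$, which can be chosen independent of time if $u=T$.
\end{proposition}

\begin{proof}
Write $Q:=Q(a,u)$, $m:=m^Q$ and $Z:=Z(\cdot\,;a,u)$. Choose $c$ with $Z(t_1)<2c<Z(t_2)$, and let
\[
h_N:=\ind_Q-N\ind_{Q^c},\qquad x_N:=a-c/N.
\]
For $\eps\in(-1,1)$ and a non-negative $\xi\in C^1([0,u])$, define the bounded, continuous, non-negative function
\[
\phi(s,y):=(1+\eps)m(s,y)+\frac{1-\eps}{N}\Big[\big(\xi(s)-N(a-y)^+\big)^+\Big]^2,\qquad s\leq u.
\]
Let $\Lambda$ be the local time of $X$ at $a$. We apply Tanaka's formula to $X\vee a$ and $(a-X)^+$, and then It\^o's formula. On $[t,u)$, the process $M_s:=\phi(s,X_s)+\int_t^sh_N(v,X_v)\ud v$ has finite-variation part
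\begin{equation}\label{eq:FV}
D_s\,\ud s+\tfrac12\big[(1+\eps)Z(s)-2(1-\eps)\xi(s)\big]\ud\Lambda_s,
\end{equation}
where
\[
D_s=\begin{cases}-\eps+O(1/N),&X_s>a,\\-\eps N+O(1),&a-\xi(s)/N<X_s<a,\\-N,&X_s<a-\xi(s)/N.\end{cases}
\]
For fixed $\xi$ and $\eps$, the error terms are uniform as $N\to\infty$.

Since $Z$ is bounded and continuous, we can first choose $\eps>0$ and $\xi$ such that $\xi(t_1)=c$ and the bracket in \eqref{eq:FV} is non-positive on $[0,u)$. For large $N$, the process $M$ is a supermartingale on $[t_1,u]$. As $h_N<0$ after time $u$, every stopping time $\tau$ satisfies
\[
\bE_{t_1,x_N}\bigg[\int_{t_1}^\tau h_N(s,X_s)\ud s\bigg]\leq\phi(t_1,x_N)=0.
\]

Next choose $\eps<0$ and $\xi$, supported near $t_2$, such that $\xi(t_2)>c$, $\xi(u)=0$ and the bracket in \eqref{eq:FV} is non-negative. Let $\tau'\leq u$ be the first time at which $\phi(s,X_s)=0$. For large $N$, the process $M$ is a submartingale on $[t_2,\tau']$, and so
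\[
\bE_{t_2,x_N}\bigg[\int_{t_2}^{\tau'}h_N(s,X_s)\ud s\bigg]\geq\phi(t_2,x_N)>0.
\]

Fix $N$ for which both inequalities hold. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The functions
\[
h^{(k)}(s,y):=-N+(N+1)\,\chi(k(y-a))\,\chi(k(u-s))
\]
belong to $\cH$ and increase to $h_N$. If $u=T$, the last factor can be omitted. For large $k$, the value function for $h^{(k)}$ vanishes at $(t_1,x_N)$ and is positive at $(t_2,x_N)$. Hence $b(t_1)\geq x_N>b(t_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (iv), and (ii) implies (i). By Propositions \ref{prop:upper} and \ref{prop:value}, condition (iv) implies (iii) and (ii). Proposition \ref{prop:counter} shows that (i) implies (iv), and it gives the last two claims.
\end{proof}

\begin{remark}\label{rem:unb}
Under property (M), conclusions (i) and (ii) extend to continuous rewards with the same monotonicity and $\bE_{t,x}\int_t^T|h(s,X_s)|\ud s<\infty$ for all $(t,x)$. Indeed, the values for $(h\wedge n)\vee(-n)$ converge to $w$. Problems with a running reward $f$ and a sufficiently regular terminal reward $g$ reduce to \eqref{eq:w} with $h=f+\cL g$, as in \cite[Section 5]{Mil}.
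\end{remark}

\begin{remark}\label{rem:Mil}
If $\mu$ is non-increasing in time, then (iii) follows from the pathwise comparison in \cite[Lemma 3.1]{Mil}. Thus Theorem \ref{thm:main} contains \cite[Theorem 5.4]{Mil} for the coefficients and rewards considered here. That theorem needs less regularity and allows $\sigma$ to vanish.
\end{remark}

\section{Extension to drifts that increase in time}\label{sec:rate}

In this section we turn condition (iv) into an explicit bound on $\partial_t\mu$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A Brownian motion with constant drift $y$, started at $\eps>0$, stays positive until time $s$ with probability
\[
\Phi\Big(\frac{ys+\eps}{\sqrt s}\Big)-\e^{-2y\eps}\Phi\Big(\frac{ys-\eps}{\sqrt s}\Big).
\]
After division by $\eps$, this converges as $\eps\downarrow0$ to
\begin{equation}\label{eq:q}
q(y,s):=2y\Phi(y\sqrt s)+\frac{2\varphi(y\sqrt s)}{\sqrt s}=2\,\bE\big[(y+W_1/\sqrt s)^+\big].
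\end{equation}
For bounded $y$, $\eps$ and $s$, the quotient is at most a multiple of $s^{-1/2}$. Hence, for the constant drift $y$, we have $Z(t;a,u)=z(y,u-t)$, where
\begin{equation}\label{eq:z}
z(y,s):=\int_0^sq(y,v)\ud v=s\,q(y,s)+\frac{2\Phi(y\sqrt s)-1}{y},\qquad z(0,s)=\sqrt{8s/\pi}.
\end{equation}
The function $q$ is positive, strictly increasing in $y$ and strictly decreasing in $s$.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass:X} hold with $\sigma=1$. Assume that $\alpha\leq\mu\leq\beta$, $\partial_x\mu\leq L$ and $\partial_t\mu\leq\kappa$, for constants $\alpha,\beta\in\bR$ and $L,\kappa\geq0$. If
\begin{equation}\label{eq:rate}
\kappa\,\e^{LT}z(\beta,T)^2\leq q(\alpha,T),
\end{equation}
then $X$ has property (M).
\end{theorem}

\begin{proof}
Let $m:=m^{Q(a,u)}$. Two solutions started at the same time, at distance $\eps$, stay within distance $\eps\e^{LT}$. When the lower one reaches $a$, we bound the remaining lifetime of the upper one by comparison with the constant drift $\beta$. Letting $\eps\downarrow0$ gives
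\begin{equation}\label{eq:G}
0\leq\partial_xm\leq G:=\e^{LT}z(\beta,T).
\end{equation}
Let $t_1<t_2<u$, $\delta:=t_2-t_1$, $x>a$ and $\rho:=\tau_a\wedge(u-\delta)$. The process $m(s+\delta,X_s)$ vanishes at $s=\rho$, so It\^o's formula yields
\begin{equation}\label{eq:ito}
m(t_2,x)=\bE_{t_1,x}\bigg[\int_{t_1}^\rho\Big(1+\big(\mu(s+\delta,X_s)-\mu(s,X_s)\big)\partial_xm(s+\delta,X_s)\Big)\ud s\bigg].
\end{equation}
The right-hand side is at most $(1+\kappa\delta G)\bE_{t_1,x}[\rho-t_1]$. On the other hand,
\[
m(t_1,x)\geq\bE_{t_1,x}[\rho-t_1]+\delta\,\bP_{t_1,x}(\tau_a>u).
\]
Therefore
\[
m(t_1,x)-m(t_2,x)\geq\delta\big(\bP_{t_1,x}(\tau_a>u)-\kappa G\,m(t_1,x)\big).
\]
Compare the two terms on the right with the constant drifts $\alpha$ and $\beta$, respectively. Dividing by $x-a$ and letting $x\downarrow a$, we obtain
\[
Z(t_1;a,u)-Z(t_2;a,u)\geq\delta\big(q(\alpha,T)-\kappa Gz(\beta,T)\big)\geq0.
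\]
Theorem \ref{thm:main} now applies.
\end{proof}

As $T\to0$, the largest $\kappa$ allowed by \eqref{eq:rate} is asymptotic to $\sqrt{\pi/32}\,T^{-3/2}$. Applying the theorem on a short final interval gives a result with no sign condition on $\partial_t\mu$.

\begin{corollary}\label{cor:short}
Let $\sigma=1$, and let $\mu\in C^1$ be bounded with bounded first derivatives. There is $\delta>0$, depending only on these bounds, such that $b$ is non-decreasing on $[(T-\delta)^+,T)$ for every $h\in\cH$.
\end{corollary}

\section{Optimal stopping under incomplete information}\label{sec:info}

Suppose that one observes $X_t=Yt+W_t$, where $Y$ is independent of $W$ and has a compactly supported prior $\nu$. Given the observations up to time $t$, with $X_t=x$, the law of $Y$ is
\[
\pi_{t,x}(\ud y):=\frac{\e^{xy-y^2t/2}\nu(\ud y)}{\int\e^{xy'-y'^2t/2}\nu(\ud y')}.
\]
In its own filtration, $X$ is a diffusion with $\sigma=1$ and the smooth bounded drift $\mu(t,x)=\int y\,\pi_{t,x}(\ud y)$ (see \cite[Section 6]{Mil}). Under $\bP_{t,x}$ it is a mixture of Brownian motions with constant drifts, with mixing law $\pi_{t,x}$. Hence
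\[
Z(t;a,u)=\int z(y,u-t)\,\pi_{t,a}(\ud y).
\]
Let $\operatorname{Cov}_{t,a}$ denote covariance under $\pi_{t,a}$. Differentiating in $t$ and using Theorem \ref{thm:main}, we see that property (M) is equivalent to
\begin{equation}\label{eq:prior}
\int q(y,u-t)\,\pi_{t,a}(\ud y)+\tfrac12\operatorname{Cov}_{t,a}\big(z(Y,u-t),Y^2\big)\geq0,\qquad a\in\bR,\quad0\leq t<u\leq T.
\end{equation}

We now take the prior $\nu=p\delta_l+(1-p)\delta_r$, with $l<r$ and $p\in(0,1)$, from \cite[Section 7.3]{Mil}. (The symmetric case $l=-r$ is time-homogeneous; see \cite{GK26} for a recent stopping problem in that model.) Writing $\omega:=\pi_{t,x}(\{r\})$, we have
\begin{equation}\label{eq:der}
\partial_x\mu=\omega(1-\omega)(r-l)^2,\qquad\partial_t\mu=-\tfrac12\omega(1-\omega)(r-l)^2(r+l).
\end{equation}
If $r\geq-l$, property (M) holds for every horizon by \cite{Mil}. If $r<-l$, the drift is strictly increasing in time at every point, and we have the following result.

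\begin{theorem}\label{thm:two}
Let $l<r<-l$. With $q$ and $z$ as in \eqref{eq:q} and \eqref{eq:z}, the equation
\begin{equation}\label{eq:Tstar}
2\Big(\sqrt{q(l,s)}+\sqrt{q(r,s)}\Big)^2=(l^2-r^2)\big(z(r,s)-z(l,s)\big)
\end{equation}
has a unique solution $s=T^*\in(0,\infty)$, and $X$ has property (M) if and only if $T\leq T^*$. If $T>T^*$, the boundary fails to be non-decreasing for some smooth time-independent $h\in\cH$.
\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:Tstar} decreases strictly from $+\infty$, and the right-hand side increases strictly from $0$. As $s\to\infty$, we have $q(y,s)\to2y^+$. Since $l<0$, the left-hand side tends to $0$ if $r\leq0$, and the right-hand side tends to $\infty$ if $r>0$. So $T^*$ exists and is unique.

For fixed $t$, the weight $\omega=\pi_{t,a}(\{r\})$ takes every value in $(0,1)$ as $a$ varies. Put $s=u-t$ and divide \eqref{eq:prior} by $\omega(1-\omega)$. The condition becomes
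\[
\frac{q(r,s)}{1-\omega}+\frac{q(l,s)}{\omega}\geq\tfrac12(l^2-r^2)\big(z(r,s)-z(l,s)\big),\qquad\omega\in(0,1),\quad s\in(0,T].
\]
The minimum of the left-hand side over $\omega$ is $(\sqrt{q(l,s)}+\sqrt{q(r,s)})^2$. Hence the condition holds if and only if $T\leq T^*$. For $T>T^*$ it fails at $t=0$ and $u=T$, so the last claim follows from Theorem \ref{thm:main}.
\end{proof}

The critical horizon does not depend on $p$. For $l=-1$ and $r=0$, it is approximately $2.5$. The same family shows that the constant in Theorem \ref{thm:rate} is optimal.

\begin{corollary}\label{cor:sharp}
For every $A>1$ and $T>0$, Theorem \ref{thm:rate} becomes false if the right-hand side of \eqref{eq:rate} is multiplied by $A$.
\end{corollary}

\begin{proof}
By Brownian scaling we may take $T=1$, and we omit the second argument of $q$ and $z$. As $y\to-\infty$,
\[
q(y)\sim\frac{2\varphi(y)}{y^2},\qquad z(y)\sim\frac1{|y|},\qquad z'(y)=2\int_0^1\Phi(y\sqrt v)\ud v\sim\frac1{y^2}.
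\]
Fix $B\in(1,A)$. For $r<0$, let $l:=r-\delta$, where $\delta>0$ is determined by
\[
\kappa:=\tfrac18\delta^2(2|r|+\delta)=B\,q(r)/z(r)^2.
\]
By \eqref{eq:der}, the drift satisfies the bounds in Theorem \ref{thm:rate} with this $\kappa$ and with $\alpha=l$, $\beta=r$ and $L=\delta^2/4$. As $r\to-\infty$, $\delta$ tends to zero faster than any power of $1/|r|$, so $q(l)\sim q(r)$. Thus $\kappa\e^Lz(r)^2\leq Aq(l)$ for large $|r|$.

At $s=1$, the left-hand side of \eqref{eq:Tstar} is at most $8q(r)$. The right-hand side is
\[
\delta(2|r|+\delta)\big(z(r)-z(l)\big)\sim8\kappa/r^2\sim8Bq(r).
\]
Hence $T^*<1$ for large $|r|$, and property (M) fails.
\end{proof}

\section{Examples}\label{sec:ex}

We close with two models at opposite extremes. In the first the drift may increase by an arbitrarily large amount, and in the second it may not increase at all.

\subsection{Brownian motion with time-dependent drift}
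Let $\ud X_s=\mu(s)\ud s+\sigma\ud W_s$, where $\sigma>0$ is a constant.

\begin{theorem}\label{thm:BM}
Let $\mu\in C^1([0,T])$ be non-negative. Then $X$ has property (M) for every $\sigma>0$ if and only if $t\mapsto(T-t)\mu(t)$ is non-increasing. If this condition fails, then for every sufficiently small $\sigma$ some smooth time-independent $h\in\cH$ has a boundary that is not non-decreasing.
\end{theorem}

\begin{proof}
Dividing $X$ by $\sigma$ gives unit diffusion coefficient and drift $A\mu$, where $A:=1/\sigma$. By translation invariance we only need to consider $a=0$.

\textit{Step 1: sufficiency.} The hypothesis is unchanged when $\mu$ is multiplied by $A$, so we take $A=1$. Let $m:=m^{Q(0,u)}$ and $\ell:=u-t$. We denote derivatives by subscripts. Since $\mu\geq0$ and $(T-t)\mu'\leq\mu$, we have $\ell\mu'\leq\mu$.

Formulae \eqref{eq:G} and \eqref{eq:ito} do not use \eqref{eq:rate}. They show that $m_x$ and $m_t$ are bounded, and so is $m_{xx}=-2(1+m_t+\mu m_x)$. In the variable $x-\int_0^t\mu$, the function $m-\ell$ solves the backward heat equation with zero terminal data. We may therefore differentiate the equation in $Q(0,u)$ to obtain
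\[
\cL m_x=\cL m_{xx}=0,\qquad\cL m_t=-\mu'm_x.
\]
Moreover, $m_{xx}\to0$ as $t\uparrow u$, locally uniformly in $x>0$. On the floor, $m_{xx}=-2(1+\mu m_x)<0$. Optional stopping at $\tau_0\wedge u$ gives $m_{xx}\leq0$. Since $m(t,0)=0$, it follows that $xm_x\leq m$.

Consider the bounded function $F:=m+\ell m_t-xm_x$, which vanishes on the floor. We compute
\[
\cL F=-1-m_t-\ell\mu'm_x-\mu m_x-m_{xx}=1+m_t+(\mu-\ell\mu')m_x.
\]
Since $m\leq\ell$ and $m_x\geq0$, this gives
\[
\cL(\ell F)=\ell\,\cL F-F=(\ell-m)+xm_x+\ell(\mu-\ell\mu')m_x\geq0.
\]
The function $\ell F$ vanishes on the floor and at $t=u$, so $F\leq0$ by optional stopping. Thus $\ell m_t\leq xm_x-m\leq0$, which is condition (iii) of Theorem \ref{thm:main}.

\textit{Step 2: necessity.} Let $Z_A(t)$ denote $Z(t;0,T)$ for the drift $A\mu$. By Theorem \ref{thm:main}, it suffices to show that
\begin{equation}\label{eq:limit}
\lim_{A\to\infty}Z_A(t)/A=2(T-t)\mu(t),\qquad t<T.
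\end{equation}
Let $\eta\in(0,T-t)$ and $\bar\mu:=\max_{[t,t+\eta]}\mu$. Comparison on $[t,t+\eta]$ gives
\[
Z_A(t)\leq z(A\bar\mu,\eta)+(T-t-\eta)\,q(A\bar\mu,\eta).
\]
Since $q(y,s)\leq2y+s^{-1/2}$ for $y\geq0$, we obtain $\limsup Z_A(t)/A\leq2(T-t)\bar\mu$. Letting $\eta\to0$ gives the upper bound in \eqref{eq:limit}.

For the lower bound we may assume that $\mu(t)>0$. Let $0<c<\mu(t)$, and choose $\eta>0$ with $\mu\geq c+\eta$ on $[t,t+\eta]$. Start from $(t,\eps)$. With probability at least $1-\e^{-2Ac\eps}$, we have $X_s>A\eta(s-t)$ for all $s\in[t,t+\eta]$. Given this event, $X$ stays positive until $T$ with probability at least $\bP(\min_{[0,T]}W>-A\eta^2)$, because $\mu\geq0$. Hence
\[
Z_A(t)\geq2Ac\,(T-t)\,\bP\Big(\min_{[0,T]}W>-A\eta^2\Big).
\]
Letting $A\to\infty$ and then $c\uparrow\mu(t)$ proves \eqref{eq:limit}.
\end{proof}

For instance, let $\mu(t)=(T+\eps-t)^{-p}$ with $\eps,p>0$. If $p\leq1$, property (M) holds for every $\eps$ and $\sigma$. If $p>1$ and $\eps<(p-1)T$, it fails for small $\sigma$.

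\subsection{The Vasicek model}
Let $\ud X_s=(\vartheta(s)-kX_s)\ud s+\sigma\ud W_s$, with constants $k,\sigma>0$ and $\vartheta\in C^1([0,T])$.

\begin{proposition}\label{prop:OU}
The process $X$ has property (M) if and only if $\vartheta$ is non-increasing.
\end{proposition}

\begin{proof}
Sufficiency follows from Remark \ref{rem:Mil}. Conversely, take $\sigma=1$ and suppose that $\vartheta'\geq\kappa>0$ on an interval $[t_1,u]$. Let $\delta:=(u-t_1)/2$ and $t_2:=t_1+\delta$. For large $a>0$, put $x:=a\e^{k\delta/2}$. Let $Y^i_s$ be the solution started from $(t_i,x)$, indexed by the elapsed time $s$, with the same driving Brownian motion for $i=1,2$. Then
\[
Y^2_s-Y^1_s\geq\kappa\delta(1-\e^{-ks})/k,\qquad s\in[0,\delta].
\]
The process $Y^1_s-x\e^{-ks}$ is continuous and Gaussian, and it does not depend on $a$. Hence the event $E$ that $Y^1$ first reaches $a$ during $[\delta/4,3\delta/4]$ has probability $1-o(1/a)$.

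On $E$, when $Y^1$ reaches $a$, the process $Y^2$ has not yet done so and is at least $a+c$, where $c>0$ does not depend on $a$. The drift is $O(a)$ on $[a,a+2c]$. Thus there is $c'>0$ such that, for large $a$, the process $Y^2$ stays above $a$ for a further time $c'/a$ with conditional probability at least $1/2$. Therefore
\[
m^{Q(a,u)}(t_2,x)-m^{Q(a,u)}(t_1,x)\geq\frac{c'}{2a}\bP(E)-2\delta\,\bP(E^c)>0
\]
for large $a$, and condition (iii) of Theorem \ref{thm:main} fails.
\end{proof}

In particular, the boundedness of the drift cannot be omitted from Corollary \ref{cor:short}.

\end{document}
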